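# The Critical Width of Task-Agnostic Node Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A task-agnostic node embedding is computed once, frozen, and reused for tasks on nodes, links and larger node sets. We determine, up to constant factors, how many bits per node it needs before it helps in the worst case. In our model, a computationally unbounded head learns from the embeddings of labeled node sets in one $n$-node graph, and both the labels and the distribution of examples respect the automorphisms of the graph. We count the extra examples needed relative to the guarantee of a most-expressive structural representation. Node identifiers alone cost $O(n\log n)$ extra examples. For tasks on sets of $r$ nodes, with $2\le r\le cn$ and $c$ a small constant, the critical width is

$$w^\star(n,r)=\min\Big\{r\log\Big(2+\frac{n\log n}{r^2}\Big),\ \frac{n\log n}{r}\Big\}.$$

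Below a small multiple of $w^\star$, every embedding costs $\Omega(n\log n)$ extra examples on some graph. Above a large multiple, an embedding of width $w$ that does not depend on $r$ costs $O(n\log n/w)$ on every graph. Hence $\Theta(\sqrt{n\log n})$ bits per node are necessary and sufficient to improve asymptotically on node identifiers at all orders at once.

## 1 Introduction

Graph tasks come in different *orders*: a prediction may concern one node, a pair, or a set of $r$ nodes. A representation that captures the symmetries of one order exactly may be unusable at the next (Srinivasan & Ribeiro, 2020; Zhang et al., 2021). Bevilacqua et al. (2025) propose *holographic node representations* as a way out. An expansion map stores one symmetry-free row per node. For each new task, only a reduction map and a head are trained, on the stored rows.

Their theory leaves open how large these rows must be. Their practical architecture, parallel breaking, is proved most-expressive at order $r$ when it uses $\binom{n}{r-1}$ views per node, so the expansion map changes with the order and grows exponentially with it. Their main experiments use about ten views at every order. *How wide must one frozen embedding be to serve tasks of every order?*

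Separating non-isomorphic sets is not the difficulty, since node identifiers already do that. A structural representation is valuable because one labeled example teaches the head the label of a whole isomorphism class. We therefore measure an embedding by its *overhead*, the extra examples needed for adaptation compared with this ideal. We work within one graph, with automorphism-invariant tasks and no limit on computation.

We find that the worst-case overhead has a threshold. Below the critical width, no pre-training procedure beats node identifiers by more than a constant factor. A constant factor higher, the overhead is smaller by a factor of order $w$. The critical width is not monotone in the order. It rises while larger sets can have more complicated symmetries, and falls once they bring enough rows to describe all symmetries of the graph.

Our contributions are:

(1) A lower bound for arbitrary expansion maps and heads, at every order $2\le r\le cn$ (Theorem 3.1). At width $o(\sqrt n)$, even a task with two isomorphism classes can require $\Omega(n)$ examples (Theorem 3.2).

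(2) A single expansion map, independent of the order, whose width matches this bound up to a constant factor and which works on all graphs (Theorem 4.1).

(3) The threshold $\Theta(\sqrt{n\log n})$ for all orders together. Across it the optimal overhead drops from $\Theta(n\log n)$ to $O(\sqrt{n\log n})$, and to at most one example on graphs with bounded node orbits (Corollary 4.2 and Theorem 4.3).

**Notation.** Let $G=(\mathbf A,\mathbf X)$ be a graph on $[n]$ with node features, and let $\Gamma=\mathrm{Aut}(G)$. The *class* of a node set $S$ is $\{\gamma S:\gamma\in\Gamma\}$. Sets in the same class are *isomorphic*, and the orbits of $\Gamma$ on $[n]$ are the *node orbits*. Logarithms are in base 2, and $\ell=n\log n$. Throughout, $n$ is sufficiently large, $c=10^{-6}$ and $C=1000$. The constants are not optimized. Proofs are in Appendix B.

## 2 Task Orders and the Cost of Adaptation

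We formalize the protocol of Bevilacqua et al. (2025, Section 5), in which pre-training and adaptation take place on the same graph.

**Definition 2.1** (Task). A *task of order $r$* on $G$ is a distribution $\mu$ on sets of $r$ nodes together with a labeling $y$ of these sets, both invariant under $\Gamma$. We write $\kappa$ for the number of classes of positive probability.

Invariance means that the process producing the data does not refer to node IDs. The distribution over classes is arbitrary.

**Definition 2.2** (Scheme). A *scheme of width $w$* consists of two possibly randomized maps.

(1) The **expansion map** takes $G$ and returns a row $z_v\in\{0,1\}^w$ for each node $v$.

(2) The **adapter** takes the rows and labels of $M$ independent sets $S_1,\dots,S_M\sim\mu$, and the rows of an independent test set $S\sim\mu$. It predicts $y(S)$.

For a fixed graph and task, $\mathrm{err}_M$ is the probability of a wrong prediction.

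The adapter stands for the reduction map, the head and their training algorithm together. An embedding with $T$ views, $d_e$ channels and $p$ bits of precision has width $Td_ep$.

Given a most-expressive structural representation, a head can memorize one label per class. Among $M+1$ examples, at most $\kappa$ are alone in their class. By exchangeability, this head has error at most $\kappa/(M+1)$. We use this guarantee as the reference.

**Definition 2.3** (Overhead). The *overhead* of a scheme at order $r$ is the least $\Delta\in[0,\infty]$ such that

$$\mathrm{err}_M\le\frac{\kappa+\Delta}{M+1}$$

for every $n$-node graph, every task of order $r$ on it, and every $M\ge0$.

The overhead can be finite without any pre-training, because the adapter can learn the symmetries from examples.

**Proposition 2.4** (Cost of node identifiers). *The rows $z_v=v$, of width $\lceil\log n\rceil$, admit an adapter with overhead at most $13\,n\log n$ at every order.*

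## 3 Narrow Embeddings Do Not Help in the Worst Case

Recall that $w^\star(n,r)=\min\{r\log(2+\ell/r^2),\ \ell/r\}$.

**Theorem 3.1** (Impossibility below the critical width). *Let $2\le r\le cn$ and $w\le c\,w^\star(n,r)$. For every scheme of width $w$, there are an $n$-node graph and a binary task of order $r$, with $\kappa\le\min\{n,\ell/r\}$, such that*

$$\mathrm{err}_M\ge0.4\qquad\text{for }M=\lfloor c\,n\log n\rfloor .$$

*In particular, the overhead at order $r$ is at least $(c/3)\,n\log n$. This holds even if the adapter also receives node IDs, the rows of all nodes that can occur in an example, and $cn\log n$ further bits computed from $G$.*

The further bits can represent, for instance, a pre-trained initialization of the head. The proof hides a matrix with $\Theta(n\log n)$ entries in the symmetries of a graph. The task involves so few nodes that their rows hold only a small part of the matrix, and each example reveals at most one more bit.

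The effect does not depend on having many classes.

**Theorem 3.2** (Two classes suffice). *Let $m\ge1$ with $52m^2\le n$. For every scheme of width $w$ and every $M$, there are an $n$-node graph and a binary task of order $2m$, with $\kappa=2$, such that*

$$\mathrm{err}_M\ge\frac12-\frac{\sqrt{8mw+M}}{m}-2^{-m}.$$

A most-expressive representation learns this task to error $0.01$ from 200 examples. For $m=\Theta(\sqrt n)$, an embedding of width $o(\sqrt n)$ remains at chance level after $o(n)$ examples.

## 4 An Expansion Map of Critical Width

### 4.1 Overview

Each row holds erasure-code shares of two records. The *global record* describes $\Gamma$ in $D\le13\ell$ bits (Lemma B.3), and any $K\approx D/w$ rows recover it. Once the adapter has met $K$ distinct nodes, it can name every class exactly.

Until then, the task has touched only a small part of the graph. For this phase, each node orbit has a *local record*, which any half of its rows recover. It lists the action on that orbit of $T\approx w$ random automorphisms, the same ones for all orbits. These play the role of views. Invariance of $\mu$ links the two records: an example that meets an undecoded orbit is likely to reveal a new node, and so brings the adapter closer to the global record.

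Writing a view down directly can cost $\log n$ bits per node, which would miss the critical width. We instead draw the views from a solvable subgroup, where each costs $O(1)$ bits per node, and add one further automorphism.

### 4.2 Expansion and Adaptation

**Algorithm 1** (Expansion, width $w\ge C\log n$). Set $T=\lfloor w/16\rfloor$ and $K=\lceil4D/w\rceil$.

1. Fix a solvable subgroup $H\le\Gamma$ and $g\in\Gamma$ with $\Gamma=\langle H,g\rangle$.
2. Draw $h_1,\dots,h_T$ independently and uniformly from $H$.
3. Split the global record into $n$ shares, any $K$ of which recover it.
4. For each node orbit $\Omega$, record the restrictions of $g,h_1,\dots,h_T$ to $\Omega$, naming nodes by their rank in $\Omega$. Split this local record into $|\Omega|$ shares, any $\lceil|\Omega|/2\rceil$ of which recover it.
5. For $v\in\Omega$, store in $z_v$ the numbers $v$, $\min\Omega$, $|\Omega|$, the rank of $v$, and its two shares.

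We describe adaptation as an online procedure. Lemma B.4 turns it into an adapter.

**Algorithm 2** (Adaptation, on the $j$-th set $S_j$). Let $P_j=S_1\cup\dots\cup S_j$.

1. If $|P_j|\ge K$, decode $\Gamma$ and look for an earlier $S_i$ isomorphic to $S_j$.
2. Otherwise, let $U_j$ be the union of the node orbits with at least half of their nodes in $P_j$. Decode $g,h_1,\dots,h_T$ on $U_j$. If $S_j\subseteq U_j$, look for an earlier $S_i\subseteq U_j$ that is mapped to $S_j$ by an element of the group they generate.
3. If such an $S_i$ was found, predict $y(S_i)$. Otherwise abstain.

Every prediction made by this procedure is correct. Neither algorithm depends on $r$.

### 4.3 The Expansion Map Attains the Critical Width

**Theorem 4.1** (Sufficiency above the critical width). *For $w\ge C\log n$, Algorithms 1 and 2 give one scheme of width $w$ with the following properties at every order $1\le r\le n$.*

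*(i) If $w\ge C\,w^\star(n,r)$, the overhead is at most $C\,n\log n/w$.*

*(ii) If $w\ge C\,n\log n/r$, the rows of any $r$ nodes determine their class, and the overhead is zero.*

The maximum of $w^\star(n,r)$ over $r$ is $\Theta(\sqrt\ell)$, which answers the question of the introduction.

**Corollary 4.2** (All orders at once). *There is a scheme of width $O(\sqrt{n\log n})$ with overhead $O(\sqrt{n\log n})$ at every order. Every scheme of width at most $(c/2)\sqrt{n\log n}$ has overhead $\Omega(n\log n)$ at order $\lceil\sqrt{n\log n}\rceil$, already on graphs whose node orbits have size at most four.*

On such graphs the overhead above the threshold all but disappears.

**Theorem 4.3** (Bounded node orbits). *Restrict to graphs whose node orbits have size at most $b$. For $w\ge C\log n$, there is one scheme of width $O(wb\log 2b)$ with overhead at most 1 at every order $r$ satisfying $w\ge C\,w^\star(n,r)$.*

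## 5 Conclusion

For invariant tasks on one graph, a single frozen embedding can reduce the worst-case cost of adaptation at every order, and $\Theta(\sqrt{n\log n})$ bits per node is the width at which this begins.

We have located the threshold but have not determined the overhead above it. For $r\ll n\log n/w$ and large node orbits, we do not know whether $O(n\log n/w)$ is optimal or whether it can be removed. Our results are also information-theoretic, and do not show that gradient descent finds these maps.

## References

N. Akula, S. Kumar, M. Kantarcioglu, B. Coskunuzer. Same graph cross-task transfer in GNNs: Protocols and predictors. arXiv:2607.28525, 2026.

M. Aschbacher, R. Guralnick. Solvable generation of groups and Sylow subgroups of the lower central series. *J. Algebra* 77, 1982.

L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016.

L. Babai, V. T. Sós. Sidon sets in groups and induced subgraphs of Cayley graphs. *European J. Combin.* 6, 1985.

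B. Bevilacqua, J. Robinson, J. Leskovec, B. Ribeiro. Holographic node representations: Pre-training task-agnostic node embeddings. *ICLR*, 2025.

J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

Y. Chen, Z. Wang, Y. He. From link prediction to linear community detection: A finite-sample guarantee for graph pretraining. arXiv:2611.15778, 2026.

J. D. Dixon. The Fitting subgroup of a linear solvable group. *J. Austral. Math. Soc.* 7, 1967.

Y. Freund, R. Schapire, Y. Singer, M. Warmuth. Using and combining predictors that specialize. *STOC*, 1997.

S. Kannan, M. Naor, S. Rudich. Implicit representation of graphs. *SIAM J. Discrete Math.* 5, 1992.

O. B. Lupanov. On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR* 111, 1956.

L. Pyber. Enumerating finite groups of given order. *Ann. of Math.* 137, 1993.

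M. O. Rabin. Efficient dispersal of information for security, load balancing, and fault tolerance. *J. ACM* 36, 1989.

B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.

X. Wang, P. Li, M. Zhang. Improving graph neural networks on multi-node tasks with the labeling trick. *JMLR* 26, 2025.

B. Xia, S. Zheng. Asymptotic enumeration of minimally transitive permutation groups. arXiv:2608.25792, 2026.

M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: A theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021.

## A Additional Remarks

**Why bits.** One real number of unbounded precision can store a whole adjacency matrix and a node ID. With an unrestricted head, dimension alone therefore does not measure the size of an embedding.

**Why one graph.** Bevilacqua et al. (2025) define most-expressive representations across graphs. That requirement is stronger than ours. At order 1 it forces each row to identify its graph, which takes $(1/2-o(1))n^2$ bits even without features. Adaptation on the pre-training graph only compares sets within that graph.

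**Where invariance of $\mu$ is used.** Among the upper bounds, only Theorem 4.1(i) needs it. The others need only invariant labels.

## B Proofs

### B.1 Auxiliary Results

We use three published theorems.

- Every finite group equals $\langle H,g^{-1}Hg\rangle$, and hence $\langle H,g\rangle$, for some solvable subgroup $H$ and element $g$ (Aschbacher & Guralnick, 1982, Theorem A). This rests on the classification of finite simple groups.
- The symmetric group $\mathbb S_b$ has at most $2^{17b}$ conjugacy classes of maximal solvable subgroups (Pyber, 1993).
- A solvable subgroup of $\mathbb S_b$ has order at most $24^{(b-1)/3}<4^b$ (Dixon, 1967).

**Lemma B.1** (Short records). *Lists $(g,h_1,\dots,h_T)$ in $\mathbb S_b$ with $\langle h_1,\dots,h_T\rangle$ solvable can be encoded injectively in $\lceil b(2\log b+17+2T)\rceil$ bits.*

*Proof.* There are $b!$ choices for $g$ and at most $b!\,2^{17b}$ for a maximal solvable subgroup containing all $h_t$. Within that subgroup there are at most $4^{bT}$ choices for $h_1,\dots,h_T$. ∎

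**Lemma B.2** (Few views preserve all orbits). *Let the finite group $\Gamma=\langle H,g\rangle$ act on a finite set $Y$, and let $h_1,\dots,h_T$ be independent and uniform in $H$. With probability at least $1-|Y|(3/4)^T$, the group $\langle g,h_1,\dots,h_T\rangle$ has the same orbits on $Y$ as $\Gamma$.*

*Proof.* Let $\varphi_t$ count the orbits of $\langle h_1,\dots,h_t\rangle$ that are not $H$-orbits. The setwise stabilizer in $H$ of such an orbit is a proper subgroup. So $h_{t+1}$ moves the orbit with probability at least $1/2$, which merges it with another counted orbit. If $k$ orbits are moved, the count falls by at least $k/2$. Thus $\mathbb E\varphi_{t+1}\le\frac34\mathbb E\varphi_t$, and $\Pr[\varphi_T>0]\le|Y|(3/4)^T$.

If $\varphi_T=0$, every set invariant under $g$ and all $h_t$ is invariant under $g$ and $H$, hence under $\Gamma$. ∎

**Lemma B.3** (Global record). *The group $\Gamma\le\mathbb S_n$ can be recovered from a string of $D\le13\ell$ bits, where $D$ depends only on $n$.*

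*Proof.* Apply Lemma B.2 with $H$ solvable, $Y=[n]^2$ and $T_0=\lceil5\log n\rceil$. Since $(3/4)^5<1/4$, some list $(g,h_1,\dots,h_{T_0})$ generates a group with the same orbits on ordered pairs as $\Gamma$. A permutation that preserves each of these orbits preserves edges and features. So $\Gamma$ is exactly the group of such permutations. By Lemma B.1, the list takes $(12+o(1))\ell$ bits. ∎

**Lemma B.4** (Online to batch). *Suppose an online predictor makes at most $\kappa+\Delta$ mistakes in expectation on an infinite i.i.d. sequence from $\mu$, counting abstentions as mistakes. Then it yields an adapter with $\mathrm{err}_M\le(\kappa+\Delta)/(M+1)$.*

*Proof.* Pick $J$ uniformly in $\{0,\dots,M\}$. Give the predictor the first $J$ examples and then the test set. The error is the average of the mistake probabilities in rounds $1,\dots,M+1$. ∎

### B.2 Section 2 Proofs

*Proof of Proposition 2.4.* Use one expert, of initial weight 1, for each of the at most $2^D$ automorphism groups of graphs on $[n]$. An expert is *awake* if its group maps some earlier example to the current set, and it then predicts the label of the first such example. We predict a label of greatest total weight among awake experts, and predict arbitrarily if none is awake.

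After a mistake, double the weights of the awake experts that were right, and set to zero the weights of those that were wrong. The total weight does not increase, because the predicted label had at least the weight of the correct one.

The expert $\Gamma$ is never wrong and is asleep in at most $\kappa$ rounds. Each mistake in another round doubles its weight, which cannot exceed $2^D$. There are therefore at most $\kappa+D$ mistakes. Apply Lemma B.4. ∎

### B.3 Section 3 Proofs

We first show that few bits cannot predict many independent parities.

**Lemma B.5.** *Let graphs $G_Q$ on $[n]$, for $Q\in\mathbb F_2^d$, carry tasks with a common distribution $\mu$ and labels*

$$y_Q(S)=\sigma(S)+\lambda_S(Q)\in\mathbb F_2,$$

*where the bit $\sigma(S)$ and the linear form $\lambda_S$ do not depend on $Q$. Assume $\Pr[\lambda_S=0]\le\eta$. Assume also that, conditioned on being nonzero, $\lambda_S$ is distributed as a uniform member of a random basis of the dual space.*

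*Let $W$ be the union of the sets in the support of $\mu$. Give the adapter node IDs, all rows of $W$, and $a$ further bits. Then for every scheme of width $w$ and every $M$, some $Q$ has*

$$\mathrm{err}_M\ge\tfrac12\big(1-\eta-\sqrt{2B/d}\big),\qquad B=|W|w+M+a.$$

*Proof.* Draw $Q$ uniformly. Fix the training sets and the adapter's coins, which are independent of $Q$. The predictor $p:S\mapsto\mathbb F_2$ is then determined by the rows of $W$, the $M$ labels and the $a$ bits. So it lies in a fixed family of at most $2^B$ functions.

For $p$ in this family, put $f_p(\lambda)=\mathbb E[(-1)^{p(S)+\sigma(S)}\mid\lambda_S=\lambda]$. Conditioned on $\lambda_S\neq0$, the correlation of $p$ with $y_Q$ is

$$X_p(Q)=\mathbb E_{(\lambda_1,\dots,\lambda_d)}\ \frac1d\sum_{i=1}^d f_p(\lambda_i)(-1)^{\lambda_i(Q)},$$

with the expectation over the random basis. For a fixed basis, the $d$ signs are independent and uniform, and $|f_p|\le1$. Jensen's inequality gives $\mathbb E_Qe^{tX_p}\le e^{t^2/(2d)}$ for $t>0$. Hence

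$$\mathbb E_Q\max_pX_p\le\frac Bt+\frac t{2d}=\sqrt{2B/d}\qquad\text{at }t=\sqrt{2Bd}.$$

The event $\lambda_S=0$ adds at most $\eta$ to the correlation, which equals $1-2\,\mathrm{err}_M$. So the bound holds on average over $Q$. ∎

**Graphs from constraints.** Both hard families use the following construction, in the style of Cai et al. (1992). Take variables with finite domains, and constraints that each list the allowed assignments to some of the variables. Create a node for each value of each variable. Create a node for each allowed assignment of each constraint, and join it to the values it uses. The feature of a node names its variable or constraint. Pad to $n$ nodes with isolated nodes of new, distinct features.

An assignment node is determined by its feature and its neighbors. So the automorphisms are exactly the families of domain permutations that preserve every constraint. We identify a partial assignment with its set of value nodes. Two facts follow.

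- The uniform distribution on assignments to a fixed set of variables is invariant.
- Whether a partial assignment extends to a solution of all constraints is invariant.

*Proof of Theorem 3.1.*

**Parameters.** Put $\varepsilon=1/1000$, $x=\ell/r^2$, and

$$s=\max\{1,\lfloor\tfrac14\log x\rfloor\},\qquad m=(r-1)s,\qquad N=\lfloor\varepsilon\ell/m\rfloor .$$

We need three estimates:

$$18m\ge r\log(2+x)\ge\log n,\qquad m\le r2^s\le\max\{2r,\sqrt\ell\},\qquad r2^sw^\star\le2\ell. \tag{1}$$

For the first, the cases $x\le2^8$ and $x>2^8$ both give $9s\ge\log(2+x)$, and $r-1\ge r/2$. The cases $r\le n^{1/4}$ and $r>n^{1/4}$ both give $r\log(2+x)\ge\log n$. The other two estimates are immediate if $s=1$. If $s\ge2$, then $x\ge2^8$ and $2^s\le x^{1/4}$. So $r2^s\le\sqrt\ell$ and $r2^sw^\star\le\ell x^{-3/4}\log(2+x)\le\ell$.

It follows that $N\le18\varepsilon n$ and, since $m=O(n)$, that $\varepsilon\ell/2\le Nm\le\varepsilon\ell$.

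**A small circuit.** Let $Q\in\mathbb F_2^{N\times m}$. We compute $b\mapsto Qb$ with two-input XOR gates and a zero wire, by the method of Lupanov (1956). Put $L=\max\{N,m\}\ge\sqrt n$ and $t=\lfloor\frac12\log L\rfloor\ge\frac15\log n$.

- If $N\ge m$, split the inputs into blocks of at most $t$. For each block, compute all subset sums and add the appropriate one to each output. This takes at most $2^t+N\le2L$ gates per block.
- If $N<m$, split the outputs into blocks of at most $t$. For each block, sum the inputs whose columns agree on the block, and form the outputs from these sums. This takes at most $m+t2^t\le2L$ gates per block.

There are $\lceil\min\{N,m\}/t\rceil$ blocks, hence at most $2Nm/t+2L\le10\varepsilon n+2(N+m)$ gates.

**The graph.** Take variables $b_1,\dots,b_{r-1}\in\mathbb F_2^s$, together forming $b\in\mathbb F_2^m$, variables $u_1,\dots,u_N\in\mathbb F_2$, and a binary variable for each wire. One constraint ties each $b_j$ to its $s$ input wires. Further constraints enforce the zero wire, each gate, and the equality of $u_i$ with the $i$-th output.

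Let $G_Q$ be the resulting graph, with the value nodes of the $b_j$ and $u_i$ numbered independently of $Q$. The zero wire contributes 3 nodes, each gate at most 6, each $u_i$ exactly 4, and each $b_j$ with its input wires at most $4\cdot2^s$. By (1), the number of nodes before padding is at most

$$3+60\varepsilon n+16N+16r2^s\le n .$$

**The task.** Draw $i\in[N]$, $b$ and $u_i$ uniformly, and let $S$ consist of the $r$ corresponding value nodes. Label it $u_i+\langle Q_i,b\rangle$, where $Q_i$ is the $i$-th row of $Q$. The label is zero exactly when $S$ extends to a solution. So both the distribution and the labels are invariant.

All constraints are linear, so adding a fixed solution to all variables is an automorphism. These automorphisms act transitively on the sets with a given $i$ and a given label. Thus $\kappa=2N\le\min\{n,\ell/r\}$.

**The bound.** Apply Lemma B.5 with $d=Nm$, $\lambda_S(Q)=\langle Q_i,b\rangle$ and $\eta=2^{-m}$. For the random basis, take all forms $\langle Q_i,\beta_k\rangle$, where $\beta_1,\dots,\beta_m$ is a uniformly random basis of $\mathbb F_2^m$. By (1),

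$$|W|w\le2Nw+r2^sw\le36cNm+2c\ell\le3c\ell .$$

So $B\le5c\ell$ and $B/d\le10c/\varepsilon=0.01$. Since $m\ge\frac1{18}\log n$, some $Q$ has $\mathrm{err}_M\ge0.4$. Finally, Definition 2.3 gives $\Delta\ge0.4(M+1)-n\ge c\ell/3$. ∎

*Proof of Theorem 3.2.* Let $Q\in\mathbb F_2^{m\times m}$. Take variables in $\mathbb F_2^2$ along the rows and columns of a grid: $u_{i,0},\dots,u_{i,m}$ for $i\in[m]$, and $v_{0,j},\dots,v_{m,j}$ for $j\in[m]$. Cell $(i,j)$ constrains $u_{i,j-1}=(a,p)$, $u_{i,j}=(a',p')$, $v_{i-1,j}=(b,q)$ and $v_{i,j}=(b',q')$ by

$$a=a',\qquad b=b',\qquad p+p'+q+q'=Q_{ij}ab .$$

Unary constraints set the second coordinates of all $u_{i,m}$ and $v_{m,j}$ to zero. Before padding, the graph has $8m(m+1)+32m^2+4m\le52m^2$ nodes.

The task draws a uniform assignment to the $2m$ boundary variables $u_{i,0}=(a_i,p_i)$ and $v_{0,j}=(b_j,q_j)$, whose value nodes are numbered independently of $Q$. Its label is

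$$\Phi=\sum_ip_i+\sum_jq_j+a^\top Qb .$$

The following maps preserve every constraint, and they preserve $\Phi$.

1. For a row $i$, flip the first coordinate of all $u_{i,\cdot}$, and for each $j$ apply $(b,q)\mapsto(b,q+Q_{ij}b)$ to $v_{0,j},\dots,v_{i-1,j}$. Both sides of the equation of cell $(i,j)$ change by $Q_{ij}b$. In cells $(i',j)$ with $i'<i$, the two changes cancel.
2. Do the same with rows and columns exchanged.
3. For a cell $(i,j)$, flip the second coordinate of $u_{i,0},\dots,u_{i,j-1}$ and $v_{0,j},\dots,v_{i-1,j}$. Each cell sees an even number of flips.

The first two kinds move $(a,b)$ arbitrarily. The third generates all changes of even weight to $(p,q)$. So they act transitively on each level set of $\Phi$.

Summing the cell equations shows that every solution has $\Phi=0$. The all-zero assignment is a solution, so by transitivity every boundary assignment with $\Phi=0$ extends to one. Hence $\Phi$ is invariant and $\kappa=2$.

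Apply Lemma B.5 with $d=m^2$, $|W|=8m$, $\lambda_S(Q)=a^\top Qb$, $\eta=2^{1-m}$ and no further bits. For the random basis, take all forms $\alpha_i^\top Q\beta_j$, where $(\alpha_i)$ and $(\beta_j)$ are independent uniformly random bases of $\mathbb F_2^m$. ∎

### B.4 Section 4 Proofs

*Proof of Theorem 4.1.*

**Width.** We use Reed–Solomon shares. View a record of $\lambda$ bits as a polynomial of degree less than $k$ over $\mathbb F_{2^q}$, where $q=\max\{\lceil\lambda/k\rceil,\lceil\log n\rceil\}$. Its values at distinct points are the shares, and any $k$ of them recover it. The point is determined by $v$ for a global share, and by the rank of $v$ for a local one.

A global share has at most $D/K+O(\log n)\le w/4+O(\log n)$ bits. The restriction of $H$ to an orbit is solvable, so by Lemma B.1 a local share has at most $4T+O(\log n)\le w/4+O(\log n)$ bits. With the four header numbers, a row has at most $w/2+10\log n+O(1)\le w$ bits.

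**The case $r\ge K$.** The rows of any one set give $\Gamma$ and the IDs of its nodes, and hence its class. Algorithm 2 abstains only on the first example of each class, so the overhead is zero by Lemma B.4. If $w\ge C\ell/r$, then $r\ge4D/w$ and so $r\ge K$. This proves (ii), and also (i) when $r\ge K$.

**The case $r<K$.** Now $w<C\ell/r$, so the hypothesis of (i) says that $w\ge Cr\log(2+\ell/r^2)\ge Cr$. Also $K\ge2$, so $K\le8D/w\le104\ell/w$. Put $Z=\binom{2K}{r}$. Then

$$\log Z\le r\log\frac{2eK}{r}\le r\log\frac{566\,\ell}{wr}\le r\log\Big(2+\frac{\ell}{r^2}\Big)\le\frac wC. \tag{2}$$

Thus $T\ge5\log Z$ and $(3/4)^T\le Z^{-2}$.

Every abstention is of one of three kinds:

- (a) $S_j$ is the first example of its class.
- (b) $|P_j|<K$ and $S_j\not\subseteq U_j$.
- (c) $|P_j|<K$, $S_j\subseteq U_j$, and an earlier example is isomorphic to $S_j$, but none is found.

Kind (a) occurs at most $\kappa$ times.

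For kind (b), set $P_0=U_0=\emptyset$. Let $E_j$ be the event that $|P_{j-1}|<K$ and $S_j\not\subseteq U_{j-1}$. Kind (b) implies $E_j$. Since $U_{j-1}$ is a union of node orbits, $E_j$ is determined by the earlier examples and the class of $S_j$. Condition on these, and suppose that $E_j$ holds.

Fix a set $S$ in the class and a node $v\in S\setminus U_{j-1}$. By invariance of $\mu$, the set $S_j$ is distributed as $\gamma S$ with $\gamma$ uniform in $\Gamma$. The node $\gamma v$ is uniform in an orbit of which less than half has been seen. So $P_j\ne P_{j-1}$ with conditional probability at least $1/2$. At most $K$ rounds have both $|P_{j-1}|<K$ and $P_j\neq P_{j-1}$. Therefore $\sum_j\Pr[E_j]\le2K$.

For kind (c), condition on the whole sequence of examples, which is independent of $h_1,\dots,h_T$. Let $U$ be the union of the sets $U_j$ with $|P_j|<K$. These sets are nested and $|U_j|\le2|P_j|$, so $|U|<2K$. The group $\Gamma$ acts on the collection $Y$ of $r$-subsets of $U$, and $|Y|\le Z$.

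By Lemma B.2, the group $\langle g,h_1,\dots,h_T\rangle$ has the same orbits on $Y$ as $\Gamma$, except with probability at most $1/Z$. When the orbits agree, kind (c) never occurs: an earlier set isomorphic to $S_j\subseteq U_j$ also lies in $U_j$, and is found. When they do not agree, kind (c) occurs at most $Z$ times, because a repeated set is always recognized. Its expected count is thus at most 1.

By Lemma B.4, the overhead is at most $2K+1\le312\ell/w$. ∎

*Proof of Corollary 4.2.* Put $x=\ell/r^2$. If $x\le1$, then $w^\star\le\ell/r\le\sqrt\ell$. If $x\ge1$, then $w^\star\le\sqrt\ell\,\log(2+x)/\sqrt x\le2\sqrt\ell$. So Theorem 4.1(i) applies at every order with $w=\lceil2C\sqrt\ell\rceil$.

At $r=\lceil\sqrt\ell\rceil$ we have $w^\star\ge\sqrt\ell/2$, and Theorem 3.1 applies. In its proof $s=1$, so each feature is shared by at most four nodes. ∎

*Proof of Theorem 4.3.* Keep $K$ and take $T=\lceil w\log(2b)/200\rceil$. Store the whole local record of an orbit in each of its rows. By Lemma B.1, the width is $O(wb\log2b)$. In Algorithm 2, let $U_j$ be the union of all node orbits that meet $P_j$.

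The case $r\ge K$ is unchanged. If $r<K$, kind (b) cannot occur, and $|U|<bK$. Take $Z=\binom{bK}{r}$. By (2) and $r\le w/C$,

$$\log Z\le r\log\frac{eK}{r}+r\log b\le\frac wC\log2b\le\frac T5 .$$

So the expected count of kind (c) is again at most 1. ∎

## C Related Work

**Multi-node representations.** Srinivasan & Ribeiro (2020) relate positional embeddings to structural representations through averaging. The labeling trick (Zhang et al., 2021; Wang et al., 2025) obtains most-expressive representations by running a network on the graph again for each queried set. Bevilacqua et al. (2025), the closest work, introduce the split into a frozen expansion and a trained reduction that we analyze. These works establish expressivity, and do not give the trade-off between stored bits and adaptation examples.

**Transfer between orders.** Akula et al. (2026) study transfer between node and link tasks on one graph empirically. Chen et al. (2026) give a finite-sample guarantee for transfer from link prediction to community detection. Our bounds concern worst-case graphs and tasks of arbitrary order.

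**Describing permutation groups.** Lemmas B.1 to B.3 adapt known arguments. Babai & Sós (1985) count vertex-transitive graphs through subgroups with few generators. The combination of a solvable subgroup with one extra element is Pyber's method. It is presented by Xia & Zheng (2026), together with a deterministic counterpart of Lemma B.2 due to Lovász. Our addition is to split the description across node orbits and to analyze its recovery from task examples.

**Coding and learning tools.** Answering graph queries from node labels alone goes back to Kannan et al. (1992), and dispersing a record into shares to Rabin (1989). Proposition 2.4 uses the specialists technique of Freund et al. (1997). Lemma B.4 is the standard online-to-batch conversion, and Lemma B.5 rests on the standard maximal inequality for sub-Gaussian variables.

## D Complexity Analysis

We do not claim that the encoding of Lemma B.1 is efficiently computable. It can be avoided by taking $H=\Gamma$ and $g=1$ and writing all permutations explicitly. With the same $K$ and $T$, this multiplies the width by $O(\log n)$ and leaves the overhead bounds unchanged. None of the three cited group-theoretic theorems is then needed.

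In this variant, both algorithms consist of computing automorphism groups of colored graphs, sampling from permutation groups, interpolating polynomials, and testing whether a group maps one set to another. Each such operation takes time quasipolynomial in $n$ (Babai, 2016).
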